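\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{Stochastic Approximation under a Multi-Step Drift Condition:\\
The Growth Threshold for Averaging along Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Car\`e, Cs\'aji, Gerencs\'er, Gerencs\'er and R\'asonyi proved that the solution of a parameter-dependent Poisson equation is Lipschitz continuous under a one-step drift condition with Lyapunov function $V$, and equally under relaxed conditions imposed on a power of the kernel. We show that for the associated stochastic approximation algorithm the two settings are exponentially far apart. Let the gain be $1/(n+1)$ and let the update be bounded by a multiple of $g(1+V)$, where $g$ is non-decreasing and $g(v)=O(v^s)$ for some $s<1$. Under the one-step conditions the noise averages out almost surely on the event that the iterates stay in a compact set. Under the relaxed conditions this holds for all systems if and only if $\liminf_{v\to\infty}g(v)/\log v=0$. The criterion extends, under a moment condition, to non-increasing gains and to other bounds on the one-step growth of $V$. For each Lipschitz family of stable linear Gaussian systems indexed by a ball, we find the critical constant in front of the logarithm. It is finite exactly when the joint spectral radius exceeds one. Finally, we construct a queue that the algorithm destabilizes, although the Poisson solution does not depend on the parameter and every product of $25$ kernels is a contraction.
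\end{abstract}

\section{Introduction}

Stochastic approximation (SA), which goes back to Robbins and Monro \cite{RM}, finds a zero of a function that is observed only through noise. In recursive identification, adaptive control and reinforcement learning, the noise is the state of a Markov chain whose dynamics depend on the current estimate. The algorithm then reads
\begin{equation}\label{eq:SA}
\PP(X_{n+1}\in\cdot\mid\F_n)=P_{\theta_n}(X_n,\cdot),\qquad
\theta_{n+1}=\theta_n+a_nH(\theta_n,X_n),
\end{equation}
where $\F_n$ is the history up to time $n$. The ODE method \cite{Ljung,KC,BMP} compares $(\theta_n)$ with the flow of the mean field $h(\theta)=\mu_\theta(H(\theta,\cdot))$, where $\mu_\theta$ is the invariant measure of $P_\theta$. Its usual tool is a solution of the Poisson equation $(I-P_\theta^*)u_\theta=H(\theta,\cdot)-h(\theta)$ that is Lipschitz continuous in $\theta$.

Car\`e, Cs\'aji, Gerencs\'er, Gerencs\'er and R\'asonyi \cite{CCGGR}, building on Hairer and Mattingly \cite{HM}, gave two simple sets of conditions that provide such a solution. In their Theorem 2, drift and minorization are required of $P_\theta$. In their Theorem 4, they are required only of a power $P_\theta^r$, and a single step may increase the mean of the Lyapunov function $V$ by a bounded factor. The two conclusions are the same, and both cover updates $H$ as large as $V$. The authors name the ODE analysis of \eqref{eq:SA}, with $a_n=1/(n+1)$, as the next step.

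The {\it contribution} of this paper is to determine how far that step can go under the relaxed conditions. We ask when the noise averages out on the event that the iterates remain in a compact set. Let $a_n=1/(n+1)$ and $|H|\le Cg(1+V)$, with $g$ non-decreasing and $g(v)=O(v^s)$ for some $s<1$. Under the one-step conditions every such $g$ is allowed. Under the relaxed conditions, averaging holds for all systems if and only if
\begin{equation}\label{eq:log}
\liminf_{v\to\infty}\frac{g(v)}{\log v}=0.
\end{equation}
The loss occurs already for $r=2$. The reason is that a multi-step drift condition stabilizes the chain only while the parameter moves slowly. If $V(X_n)$ grows exponentially, an update of size $\log V$ cancels the gain, so the parameter can keep moving fast enough to sustain the growth. Theorem~\ref{th:main} gives the exact criterion for non-increasing gains and general one-step growth bounds, under a moment condition.

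Two further results show that the failure is not confined to contrived kernels and is not cured by stronger open-loop assumptions. Theorem~\ref{th:linear} treats an arbitrary Lipschitz family of stable linear Gaussian systems indexed by a ball, with polynomial gains. It identifies the critical constant in the logarithmic growth bound on $H$. Theorem~\ref{th:queue} gives a single-server queue with the exponential Lyapunov function used in \cite[Section 8]{CCGGR}, so that an update linear in the waiting time already violates \eqref{eq:log}. The mean field is $-\theta$, neither $\mu_\theta$ nor $u_\theta$ depends on $\theta$, and the queue is stable under every deterministic parameter sequence. Under \eqref{eq:SA} it escapes to infinity with positive probability from every initial condition.

Multi-step drift conditions have so far been used together with a safeguard. Benveniste, M\'etivier and Priouret \cite[Part II, Chapter 3]{BMP} stop their analysis at the first large increment of $\theta_n$, and Andrieu, Moulines and Priouret \cite{AMP} restart the algorithm at such an increment. Fort, Moulines, Schreck and Vihola \cite{FMSV} need no test on the increments, but they assume a one-step drift condition, as do \cite{BCDKM,LM}. For linear systems, Ljung \cite{Ljung} assumes that the state returns to a bounded set infinitely often, and Gerencs\'er \cite{Ger} assumes joint stability of the matrices. Our results say when these precautions can be dropped, and we know of no earlier necessary and sufficient condition for this. That adaptation can destroy ergodicity is familiar from adaptive Monte Carlo \cite{RR}. The queuing counterexample of \cite{BCDKM} is of a different kind: its chain is uncontrolled and the iterates converge almost surely, while their second moments diverge.

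The paper is organized as follows. Section~\ref{sec:cond} states the conditions, and Section~\ref{sec:slow} collects the estimates for slowly varying parameters. The growth threshold is proved in Section~\ref{sec:main}. Linear systems are treated in Section~\ref{sec:linear} and the queue in Section~\ref{sec:queue}. A short discussion closes the paper. Theorems are proved where they are stated, and the proofs of the lemmas and of the corollary are in the Appendix.

\section{On the Conditions of Car\`e et al.}\label{sec:cond}

Let $(P_\theta)$, $\theta\in\R^d$, be a jointly measurable family of Markov kernels on a measurable space $\mathbf X$, and let $H:\R^d\times\mathbf X\to\R^d$ be measurable. As in \cite{CCGGR}, $P_\theta$ acts on measures and $P_\theta^*$ on functions. Fix a measurable $V:\mathbf X\to[0,\infty)$ and write
\[
w=1+V,\qquad w_n=w(X_n),\qquad \|\eta\|_w=\int w\,\mathrm d|\eta|.
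\]
The initial condition of \eqref{eq:SA} is deterministic. All assumptions are imposed for $x\in\mathbf X$ and $\theta,\theta'$ in a compact set $D\subset\R^d$, and we study the algorithm on the event
\[
\B=\{\theta_n\in D\text{ for all }n\}.
\]
The letter $C$ denotes constants whose value may change.

\begin{assumption}[Drift and Minorization for $P_\theta^r$]\label{as:drift}
There are an integer $r\ge1$, constants $\gamma_r,\bar\alpha\in(0,1)$, $K_r>0$, $R_r>2K_r/(1-\gamma_r)$, and a probability measure $\bar\mu$ such that
\[
P_\theta^{*r}V\le\gamma_rV+K_r,\qquad
P_\theta^r(x,\cdot)\ge\bar\alpha\bar\mu\quad\text{whenever }V(x)\le R_r.
\]
\end{assumption}

It costs nothing to allow a general bound on one-step growth. Let $\phi:[1,\infty)\to[1,\infty)$ be non-decreasing, with $\phi(1)=1$ and $\phi(v)/v$ non-increasing.

\begin{assumption}[One-Step Growth]\label{as:growth}
For some $K_1>0$ we have $P_\theta^*w\le w+K_1\phi(w)$.
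\end{assumption}

In particular $P_\theta^*w\le\Gamma w$ with $\Gamma=1+K_1$. Define
\[
T(v)=\int_1^v\frac{\mathrm ds}{\phi(s)},\qquad \Psi=T^{-1}:[0,\infty)\to[1,\infty).
\]
The function $T$ is concave and unbounded, and $\Psi'=\phi(\Psi)\le\Psi$. Up to a constant, $T(v)$ is the time that the chain needs to reach level $v$ if it grows as fast as Assumption~\ref{as:growth} permits.

\begin{assumption}[Lipschitz Kernel]\label{as:lip}
For some $L$ we have $\|P_\theta\delta_x-P_{\theta'}\delta_x\|_w\le L|\theta-\theta'|\,w(x)$.
\end{assumption}

For $\phi(v)=v$, and hence $T=\log$, Assumptions~\ref{as:drift}--\ref{as:lip} are the kernel conditions of \cite[Theorem 4]{CCGGR}, numbered 3, 5, 6 and 7 there. The weight $1+\beta V$ used in that paper changes only the constants. The conditions of \cite[Theorem 2]{CCGGR} imply ours with $r=1$ and $\phi\equiv1$. By \cite[Propositions 6 and 7]{CCGGR}, each $P_\theta$ has a unique invariant probability measure $\mu_\theta$ with $\mu_\theta(V)<\infty$, and for some $\alpha<1$
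\begin{equation}\label{eq:erg}
\sup_{\theta\in D}\mu_\theta(w)<\infty,\qquad
\sup_{\theta\in D}\|P_\theta^n\delta_x-\mu_\theta\|_w\le C\alpha^nw(x).
\end{equation}

The size of the update is measured by a non-decreasing function $g:[1,\infty)\to[1,\infty)$. The next condition is Assumption 4 of \cite{CCGGR} with this growth bound added.

\begin{assumption}[Update]\label{as:H}
For some $K_H$ we have
\[
|H(\theta,x)|\le K_H\,g(w(x)),\qquad |H(\theta,x)-H(\theta',x)|\le K_H|\theta-\theta'|\,w(x).
\]
\end{assumption}

\begin{assumption}[Gains and Moments]\label{as:gain}
The gains $a_n\in(0,1]$ are non-increasing and $\sum_na_n=\infty$. For some $p>1$,
\[
g(v)=o(v^{1/p})\quad\text{and}\quad\sum_na_n^{\min(p,\,1+p/2)}<\infty.
\]
\end{assumption}

This is a moment condition of the classical type \cite{MP,Ben}. It implies $\sum_na_n^p<\infty$. For $a_n=1/(n+1)$ it holds whenever $g(v)=O(v^s)$ with $s<1$. For $a_n=(n+1)^{-\kappa}$, $0<\kappa\le1$, it holds whenever $g$ is bounded by a power of $1+\log v$.

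We say that {\it the noise averages out} along a path if the Kushner--Clark condition \cite{KC} holds: for every $t>0$,
\begin{equation}\label{eq:KC}
\lim_{m\to\infty}\ \sup\Big\{\Big|\sum_{n=m}^ka_n\big(H(\theta_n,X_n)-h(\theta_n)\big)\Big|:\ k\ge m,\ \sum_{n=m}^ka_n\le t\Big\}=0.
\end{equation}
This is the probabilistic input of the ODE method. For instance, if $h$ extends to a Lipschitz field on $\R^d$ with a globally asymptotically stable equilibrium, then on $\B$ condition \eqref{eq:KC} implies that $\theta_n$ converges to it \cite{Ben}. On $\B$, condition \eqref{eq:KC} also forces $\theta_{n+1}-\theta_n\to0$.

\section{Slowly Varying Parameters}\label{sec:slow}

For $m\le n$ and $\delta>0$ let
\[
S_{m,n}(\delta)=\{\theta_m,\dots,\theta_n\in D,\ \ |\theta_{j+1}-\theta_j|\le\delta\text{ for }m\le j<n\},
\]
and let $S_{m,\infty}(\delta)=\bigcap_nS_{m,n}(\delta)$. We isolate two properties of the process on these events, so that they can be reused for linear systems.

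\begin{itemize}
\item[(P1)] There are $\delta_0>0$, $\alpha_0\in(0,1)$ and $C_0$ such that for all $m\le n$
\[
\E[w_n\one_{S_{m,n}(\delta_0)}\mid\F_m]\le C_0(\alpha_0^{n-m}w_m+1).
\]
\item[(P2)] We have $\sup_{\theta\in D}\mu_\theta(w)<\infty$. For each $\eta>0$ there are $\ell\ge1$ and $\delta>0$ such that, for all $n$ and all measurable $f:D\times\mathbf X\to[0,1]$, on $\{\theta_n\in D\}$
\[
\E[f(\theta_n,X_{n+\ell})\one_{S_{n,n+\ell}(\delta)}\mid\F_n]\le\mu_{\theta_n}(f(\theta_n,\cdot))+\eta w_n.
\]
\end{itemize}

\begin{lemma}\label{lem:freeze}
Assumptions~\ref{as:drift}--\ref{as:lip} imply {\rm(P1)} and {\rm(P2)}.
\end{lemma}

The proof compares a bounded number of steps with those of the chain whose parameter is frozen. This argument is due to \cite{BMP} and is also used in \cite{AMP}.

\begin{lemma}\label{lem:avg}
Let {\rm(P1)}, {\rm(P2)} and Assumptions~\ref{as:H} and \ref{as:gain} hold. Then the noise averages out almost surely on $\bigcup_mS_{m,\infty}(\delta_0)$.
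\end{lemma}

Here (P2) handles the bounded part of $H$, and (P1) shows that the rest contributes little. The martingale estimate is that of M\'etivier and Priouret \cite{MP}. After these two lemmas, it remains to decide whether the parameter eventually slows down.

\section{The Exact Growth Threshold}\label{sec:main}

\begin{theorem}\label{th:main}
Fix $\phi$, and let $(a_n)$ and $g$ satisfy Assumption~\ref{as:gain}. Consider the condition
\begin{equation}\label{eq:crit}
\liminf_{n\to\infty}\,a_n\,g(\Psi(Kn))=0\qquad\text{for every }K>0.
\end{equation}
\begin{enumerate}
\item[\rm(i)] If \eqref{eq:crit} holds, then for every system satisfying Assumptions~\ref{as:drift}--\ref{as:H} and every initial condition, the noise averages out almost surely on $\B$.
\item[\rm(ii)] If \eqref{eq:crit} fails, there is a system with $d=1$, a countable state space and $h(\theta)=-\theta$, satisfying Assumptions~\ref{as:drift}--\ref{as:H} for every compact $D$ and every $r\ge2$, such that from a suitable initial condition $(\theta_n)=(1,2,1,2,\dots)$ almost surely.
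\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $F=\B\setminus\bigcup_mS_{m,\infty}(\delta_0)$. By Lemmas~\ref{lem:freeze} and \ref{lem:avg} it suffices to prove that $\PP(F)=0$.

\smallskip\noindent
{\it Step 1. Almost surely on $F$ we have $w_n\to\infty$.} Fix $m$. On $F$ there is a first $n\ge m$ with $|\theta_{n+1}-\theta_n|>\delta_0$. For this $n$ the event $S_{m,n}(\delta_0)$ occurs, and $Ca_nw_n^{1/p}>\delta_0$ by Assumptions~\ref{as:H} and \ref{as:gain}. Markov's inequality and (P1) give
\[
\PP(F\mid\F_m)\le C\sum_{n\ge m}a_n^p\,\E[w_n\one_{S_{m,n}(\delta_0)}\mid\F_m]\le C(w_m+1)\sum_{n\ge m}a_n^p.
\]
By L\'evy's zero-one law the left side tends to one almost surely on $F$. The last sum tends to zero, so $w_m\to\infty$ there.

\smallskip\noindent
{\it Step 2. A bound on the speed of escape.} Let $\tau$ be the first time at which $\theta_j\notin D$. On $\{j<\tau\}$, Jensen's inequality and the concavity of $T$ yield
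\[
\E[T(w_{j+1})\mid\F_j]\le T\big(w_j+K_1\phi(w_j)\big)\le T(w_j)+K_1.
\]
Thus $T(w_{j\wedge\tau})+K_1(N-j)$, $0\le j\le N$, is a non-negative supermartingale. By the maximal inequality, for $N\ge1$ and $B>0$,
\begin{equation}\label{eq:max}
\PP\Big(\B\cap\Big\{\max_{j\le N}w_j>\Psi(BN)\Big\}\Big)\le\frac{T(w_0)+K_1}{B}.
\end{equation}

\noindent
{\it Step 3. Return along a subsequence.} Choose an integer $q\ge2$ with $\alpha_0^{q-1}\Gamma\le1$. Since $\E[w_n\one_{\{\tau>n\}}]\le\Gamma^nw_0$, property (P1) gives
\begin{equation}\label{eq:return}
\E[w_{qn}\one_{\B\cap S_{n,qn}(\delta_0)}]\le C_0\big(\alpha_0^{(q-1)n}\Gamma^nw_0+1\big)\le C_0(w_0+1).
\end{equation}
In words, slow motion during $[n,qn]$ undoes all the growth that was possible before time $n$.

Fix $B>0$. By \eqref{eq:crit} with $K=Bq$, there are infinitely many $n$ with $K_Ha_ng(\Psi(Bqn))\le\delta_0$. For such $n$, the monotonicity of $(a_j)$ and of $g$ shows that
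\[
\B\cap\Big\{\max_{j\le qn}w_j\le\Psi(Bqn)\Big\}\subset S_{n,qn}(\delta_0).
\]
Combining this with \eqref{eq:max} and \eqref{eq:return}, we get for these $n$
\[
\PP(\B\cap\{w_{qn}>B\})\le\frac{T(w_0)+K_1+C_0(w_0+1)}{B}.
\]
By Fatou's lemma the same bound holds for $\PP(\B\cap\{w_n\to\infty\})$. As $B$ is arbitrary, this probability is zero, and Step 1 gives $\PP(F)=0$.

\smallskip\noindent
{\it Step 4. The counterexample.} If \eqref{eq:crit} fails, there are $K,c>0$ with $a_jg(\Psi(Kj))\ge c$ for all $j\ge0$. Let $\mathbf X=\{*\}\cup\{0,1,2,\dots\}$, with $w(*)=1$ and $w(j)=\Psi(Kj)$. Put $y_j=1$ for even $j$ and $y_j=2$ for odd $j$. The state $*$ is absorbing. From $j$ the chain moves to $j+1$ with probability
\[
\pi_j(\theta)=(1-2|\theta-y_j|)^+,
\]
and to $*$ otherwise. Since $\pi_j\pi_{j+1}\equiv0$, we have $P_\theta^r(x,\cdot)=\delta_*$ for all $x$, all $\theta$ and all $r\ge2$. Hence Assumption~\ref{as:drift} holds and $\mu_\theta=\delta_*$. From $\Psi'=\phi(\Psi)\le\Psi$ we obtain $w(j+1)\le e^Kw(j)$ and
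\[
w(j+1)-w(j)\le K\phi(w(j+1))\le Ke^K\phi(w(j)).
\]
This proves Assumption~\ref{as:growth}, and Assumption~\ref{as:lip} holds with $L=2(e^K+1)$. Define
\[
H(\theta,*)=-\theta,\qquad H(\theta,j)=-\theta+y_j+\frac{y_{j+1}-y_j}{a_j}.
\]
Then $h(\theta)=-\theta$ and $|H(\theta,j)+\theta|\le(2+1/c)\,g(w(j))$, so Assumption~\ref{as:H} holds. Starting from $(\theta_0,X_0)=(1,0)$, induction gives $(\theta_n,X_n)=(y_n,n)$ for all $n$.
\end{proof}

\begin{corollary}\label{cor:poly}
Let Assumption~\ref{as:gain} hold.
\begin{enumerate}
\item[\rm(a)] If $\phi\equiv1$, then \eqref{eq:crit} always holds.
\item[\rm(b)] If $a_n=(n+1)^{-\kappa}$ with $0<\kappa\le1$, then \eqref{eq:crit} is equivalent to $\liminf_{v\to\infty}g(v)/T(v)^\kappa=0$.
\end{enumerate}
\end{corollary}

Part (a) covers the one-step conditions of \cite{CCGGR}. Part (b) with $\kappa=1$ and $\phi(v)=v$ gives \eqref{eq:log}. Intermediate thresholds occur as well: for $\kappa=1$ and $\phi(v)=v^{1-b}$, $0<b<1$, the bound $g(v)=v^s$, $0\le s<1$, is allowed exactly when $s<b$.

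\begin{remark}
The system of Step 4 satisfies all hypotheses of \cite[Theorem 4]{CCGGR} with $\Theta=\R$, so its Poisson solution is Lipschitz continuous. Write the one-step condition as in that paper, $P_\theta^*V\le\gamma_1V+\mathrm{const}$. When $a_n=1/(n+1)$ and \eqref{eq:log} fails, Step 4 works with every $K>0$, so $\gamma_1=e^K$ can be arbitrarily close to one. By Corollary~\ref{cor:poly}(a), nothing is lost when $\gamma_1=1$.
\end{remark}

\section{The Critical Constant for Linear Systems}\label{sec:linear}

The relaxed conditions are motivated in \cite[Section 6]{CCGGR} by families of stable matrices that are not jointly stable. For such families we can locate the threshold system by system, including the constant.

Let $D\subset\R^d$ be a closed ball of positive radius. Let $\theta\mapsto A_\theta$ be a Lipschitz map from $D$ to the real $k\times k$ matrices, each $A_\theta$ having spectral radius less than one. Consider \eqref{eq:SA} with
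\begin{equation}\label{eq:lin}
X_{n+1}=A_{\theta_n}X_n+\xi_{n+1},\qquad a_n=(n+1)^{-\kappa},\quad 0<\kappa\le1,
\end{equation}
where the $\xi_n$ are independent standard Gaussian vectors. The definition of the system for $\theta\notin D$ plays no role. Take $w(x)=1+|x|$ and $g(v)=1+\log v$, so that Assumption~\ref{as:gain} holds. These kernels need not satisfy Assumption~\ref{as:lip}, see \cite{FHL}, so the next theorem is not a special case of Theorem~\ref{th:main}.

Call a sequence in $D$ {\it $\delta$-slow} if consecutive terms are at distance at most $\delta$. Define
\[
\lambda(\delta)=\lim_{n\to\infty}\frac1n\log\max\big\{\|A_{y_n}\cdots A_{y_1}\|:\ (y_1,\dots,y_n)\text{ is $\delta$-slow}\big\}\in[-\infty,\infty).
\]
The limit exists by submultiplicativity. Growth rates under such speed limits are studied in \cite{Wirth}. For $\delta\ge\operatorname{diam}D$, the number $e^{\lambda(\delta)}$ is the joint spectral radius of $\{A_\theta:\theta\in D\}$. With $\inf\emptyset=\infty$, put
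\begin{equation}\label{eq:cstar}
c_*=\inf\Big\{\frac{\delta}{\lambda(\delta)^\kappa}:\ \lambda(\delta)>0\Big\},\qquad
c(H)=\limsup_{|x|\to\infty}\ \sup_{\theta\in D}\frac{|H(\theta,x)|}{(\log|x|)^\kappa}.
\end{equation}
For every real $\lambda'>\lambda(\delta)$, iterating \eqref{eq:lin} shows that on $S_{m,n}(\delta)$
\begin{equation}\label{eq:path}
|X_n|\le C\Big(e^{\lambda'(n-m)}|X_m|+\sum_{j=m+1}^ne^{\lambda'(n-j)}|\xi_j|\Big),
\end{equation}
where $C$ depends only on $\delta$, $\lambda'$ and the family of matrices.

\begin{lemma}\label{lem:lin}
We have $\lambda(\delta)<0$ for small $\delta$, and the system \eqref{eq:lin} satisfies {\rm(P1)} and {\rm(P2)}. Moreover, $\theta\mapsto\mu_\theta$ is Lipschitz continuous on $D$ in $\|\cdot\|_w$.
\end{lemma}

The first claim is the classical stability of slowly varying systems \cite{Des}. It shows that $c_*>0$. By definition, $c_*<\infty$ exactly when the joint spectral radius exceeds one.

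\begin{lemma}\label{lem:per}
Let $\delta'>\delta$ and $0<\lambda'<\lambda(\delta)$. There are $m\ge2$ and an $m$-periodic $\delta'$-slow sequence $(y_n)$, with $y_0,\dots,y_{m-1}$ distinct, such that $A_{y_{m-1}}\cdots A_{y_0}$ has spectral radius greater than $e^{\lambda'm}$.
\end{lemma}

This follows from the Berger--Wang theorem \cite{BW} by a lifting due to Kozyakin \cite{Koz}.

\begin{theorem}\label{th:linear}
Consider the system \eqref{eq:lin}.
\begin{enumerate}
\item[\rm(i)] If $H$ satisfies Assumption~\ref{as:H} and $c(H)<c_*$, then from every initial condition the noise averages out almost surely on $\B$.
\item[\rm(ii)] Let $c>c_*$, $\theta^*\in D$ and $\epsilon\in(0,1)$. There are an $H$ satisfying Assumption~\ref{as:H}, with $c(H)<c$ and $h(\theta)=\theta^*-\theta$ on $D$, and an initial condition such that, with probability at least $1-\epsilon$, the sequence $(\theta_n)$ is a non-constant periodic sequence in $D$ and $|X_n|$ grows exponentially.
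\end{enumerate}
\end{theorem}

\begin{proof}
{\it Step 1. Proof of (i).} Fix a path in $\B$ on which $|\xi_j|=o(j)$, as is almost surely the case. Put $\chi=\limsup_nn^{-1}\log w_n\ge0$. By \eqref{eq:path}, if $(\theta_n)$ is eventually $\delta$-slow, then $\chi\le\max(\lambda(\delta),0)$. Taking $\delta=\operatorname{diam}D$ shows that $\chi<\infty$. The definition of $c(H)$ then gives
\begin{equation}\label{eq:speed}
\limsup_n|\theta_{n+1}-\theta_n|\le c(H)\chi^\kappa.
\end{equation}
Suppose that $\chi>0$. For each $\delta>c(H)\chi^\kappa$ we get $\lambda(\delta)\ge\chi$, and hence $c_*\le\delta/\chi^\kappa$. Thus $c_*\le c(H)$, a contradiction. So $\chi=0$, and the increments tend to zero by \eqref{eq:speed}. Lemmas~\ref{lem:lin} and \ref{lem:avg} complete the proof.

\smallskip\noindent
{\it Step 2. Reading the time from the state.} For (ii), choose $\delta'>\delta$ and $0<\lambda'<\lambda(\delta)$ with $\delta'/(\lambda')^\kappa<c$, and take $(y_n)$ from Lemma~\ref{lem:per}. The product over one period has an eigenvalue $\omega^m$, where $\omega\in\mathbb C$ and $\rho:=|\omega|>e^{\lambda'}$. Let the row vector $v_m$ be a corresponding left eigenvector, and put $v_i=\omega^{-1}v_{i+1}A_{y_i}$ for $i=m-1,\dots,0$. Then $v_0=v_m$. Extending periodically, we have $v_{n+1}A_{y_n}=\omega v_n$ for all $n$.

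Let $\bar X_0=x_0$ and $\bar X_{n+1}=A_{y_n}\bar X_n+\xi_{n+1}$. Then
\[
\omega^{-n}v_n\bar X_n=v_0x_0+\sum_{j=1}^n\omega^{-j}v_j\xi_j.
\]
The variable $\Xi=\sum_{j\ge1}\rho^{-j}|v_j\xi_j|$ is almost surely finite. Choose $x_0\in\R^k$ with $B:=|v_0x_0|$ so large that the event $G=\{\Xi\le B(1-\rho^{-1/4})\}$ has probability at least $1-\epsilon$. Since $2-\rho^{-1/4}\le\rho^{1/4}$, on $G$ we have
\begin{equation}\label{eq:clock}
|v_n\bar X_n|\in J_n:=[B\rho^{n-1/4},B\rho^{n+1/4}]\qquad\text{for all }n\ge0.
\end{equation}
The intervals $J_n$ are disjoint. Hence there is a continuous non-decreasing function $N:[0,\infty)\to[0,\infty)$ equal to $n$ on $J_n$. It satisfies $N(t)\le\log^+t/\log\rho+C$.

\smallskip\noindent
{\it Step 3. The update.} Take Lipschitz functions $\psi_0,\dots,\psi_{m-1}:D\to[0,1]$ with disjoint supports and $\psi_i(y_i)=1$. Set
\[
H_0(\theta,x)=\sum_{i=0}^{m-1}\psi_i(\theta)\big(1+N(|v_ix|)\big)^\kappa(y_{i+1}-y_i).
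\]
This function satisfies Assumption~\ref{as:H}, and $c(H_0)\le\delta'/(\log\rho)^\kappa<c$. To adjust its mean, take a continuous function $\zeta\ge0$, not identically zero, supported in a ball on which $\max_i|v_ix|<B\rho^{-1/4}$. Define
\[
H(\theta,x)=H_0(\theta,x)+\zeta(x)\,\frac{\theta^*-\theta-\mu_\theta(H_0(\theta,\cdot))}{\mu_\theta(\zeta)}.
\]
By Lemma~\ref{lem:lin} the numerator and the denominator are Lipschitz on $D$. The denominator is positive, since $\mu_\theta$ is a non-degenerate Gaussian law, and so it is bounded away from zero. Thus $H$ satisfies Assumption~\ref{as:H}, $c(H)=c(H_0)$ and $h(\theta)=\theta^*-\theta$.

On $G$, relation \eqref{eq:clock} gives $\zeta(\bar X_n)=0$ and $a_nH(y_n,\bar X_n)=y_{n+1}-y_n$. Starting from $(y_0,x_0)$, induction yields $(\theta_n,X_n)=(y_n,\bar X_n)$ for all $n$. The exponential growth follows from \eqref{eq:clock}.
\end{proof}

\begin{remark}
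Take $\kappa=1$, $D=[-3,3]$ and
\[
A_\theta=\begin{pmatrix}0&\theta^+\\(-\theta)^+&0\end{pmatrix},\qquad\text{so that }A_\theta^2=0.
\]
A product vanishes unless the signs of the parameters alternate, and in that case its norm is $\prod_i|y_i|$. Along an alternating $\delta$-slow sequence, $|y_iy_{i+1}|\le(\delta/2)^2$. Hence $\lambda(\delta)=\log\min(\delta/2,3)$, attained by alternating between two opposite values, and $c_*=2e$.
\end{remark}

\section{A Queue Destabilized by Adaptation}\label{sec:queue}

In the preceding counterexamples the algorithm reproduces a deterministic parameter sequence that is itself destabilizing. One might hope to exclude the failure by imposing Assumption~\ref{as:drift} on all products of $r$ kernels. The following queue shows that this is not enough.

Customers arrive every three time units and need either four units of service or one. The state is
\[
x=(W,\sigma,z)\in\{0,1,2,\dots\}\times\{-1,1\}\times\mathbb Z,\qquad |z|\le2W+6.
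\]
Here $W$ is the waiting time, $\sigma$ is a random dither and $z$ is a memory cell. Let $s(\theta)=\max(-1,\min(1,\theta))$ for $\theta\in\R$, and let $\operatorname{sgn}0=0$. Under $P_\theta$ the next state is
\[
W'=(W+U)^+,\qquad z'=2\sigma(W+1),\qquad \sigma'\text{ an independent fair sign},
\]
where $U=1$ with probability $(1+s(\theta)\operatorname{sgn}z)/2$, and $U=-2$ otherwise. The constraint on $z$ is preserved because $W'\ge W-2$. Put
\[
w(x)=(5/4)^W,\qquad H(\theta,x)=-\theta+2\sigma(W+1)-z.
\]

\begin{theorem}\label{th:queue}
This system has the following properties.
\begin{enumerate}
\item[\rm(i)] Assumptions~\ref{as:drift}--\ref{as:H} hold for every compact $D$, with $r=25$, $\phi(v)=v$ and $g(v)=1+\log v$. Assumption~\ref{as:drift} holds, with the same constants, for every product $P_{y_{25}}\cdots P_{y_1}$, $y_i\in\R$, in place of $P_\theta^{25}$.
\item[\rm(ii)] The invariant measure does not depend on $\theta$, the mean field is $h(\theta)=-\theta$, and $u(x)=-z$ is the centered solution of the Poisson equation for every $\theta$.
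\item[\rm(iii)] Let $a_n=1/(n+n_0)$ with an integer $n_0\ge1$. From every initial condition, $(\theta_n)$ is bounded by a deterministic constant, and with positive probability $W_n/n\to1$ and $|\theta_n|\to2$. The probability is one if $n_0=1$ and $z_0=0$.
\end{enumerate}
\end{theorem}

By (i) and the theorem of Hairer and Mattingly \cite[Theorem 1.3]{HM}, all products of $25$ kernels contract differences of probability measures, in one weighted total variation norm and with one contraction factor.

\begin{proof}
Write $U_{n+1}$ for the increment drawn at the state $X_n$. Note that $\operatorname{sgn}z_n=\sigma_{n-1}$ for $n\ge1$.

\smallskip\noindent
{\it Step 1. Open loop.} Assumptions~\ref{as:growth} and \ref{as:lip} follow from $W'\le W+1$ and the Lipschitz continuity of $s$. Assumption~\ref{as:H} follows from $|H+\theta|\le4W+8$.

Now run the chain with a deterministic parameter sequence, generating each $U_n$ with its own independent uniform variable. For $n\ge3$, the increment $U_n$ is a function of this variable and of the fair sign $\sigma_{n-2}$. Hence $U_3,U_4,\dots$ are independent, uniform on $\{1,-2\}$, and independent of $W_2$. Since $\E(5/4)^{U_3}=0.945$, we have $\E w_{n+1}\le0.945\,\E w_n+1$ for $n\ge2$. Therefore
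\[
\E w_{25}\le0.945^{23}\cdot\tfrac{25}{16}\,w_0+19\le\tfrac12w_0+19.
\]
This gives the drift inequality with $\gamma_r=1/2$ and $K_r=19$. Take $R_r=80$. If $V(X_0)\le80$, then $W_0\le19$ and $W_2\le21$. The event
\[
\{U_3=\dots=U_{25}=-2,\ \sigma_{24}=\sigma_{25}=1\}
\]
has probability $2^{-25}$. On it $W_{24}=W_{25}=0$, so $X_{25}=(0,1,2)$. This proves the minorization, and (i) follows.

\smallskip\noindent
{\it Step 2. The Poisson equation.} For fixed $\theta$ and $n\ge3$, the state $X_n$ is a function of the independent variables $W_{n-1},U_n,\sigma_{n-1},\sigma_n$. The law of $W_{n-1}$ converges to the stationary law of the queue with increments uniform on $\{1,-2\}$. So $\mu_\theta$ does not depend on $\theta$, and under it both $z$ and $\sigma(W+1)$ have mean zero. Finally, $P_\theta^*u=-2\sigma(W+1)$, so that $(I-P_\theta^*)u=H+\theta$.

\smallskip\noindent
{\it Step 3. Closed loop.} The recursion for the parameter reads
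\[
(n+n_0)\theta_{n+1}=(n+n_0-1)\theta_n+z_{n+1}-z_n.
\]
With $b=(n_0-1)\theta_0-z_0$ we obtain, for $n\ge1$,
\begin{equation}\label{eq:qtheta}
\theta_n=\frac{b+2\sigma_{n-1}(W_{n-1}+1)}{n+n_0-1}.
\end{equation}
This is bounded because $W_n\le W_0+n$.

Choose a sign $\bar\sigma$ with $\bar\sigma b\ge0$. Whenever $\sigma_{n-1}=\bar\sigma$, we have $\theta_n\operatorname{sgn}z_n\ge0$, so $U_{n+1}=1$ has conditional probability at least $1/2$. By requiring $\sigma_1=\dots=\sigma_{N-2}=\bar\sigma$, we see that $\{U_3=\dots=U_N=1\}$ has positive probability for each $N\ge3$. Fix $N\ge n_0+|b|+3$. If $n\ge N$ and $U_3=\dots=U_n=1$, then $W_{n-1}\ge n-3$, and
\[
\theta_n\operatorname{sgn}z_n\ge\frac{2n-4-|b|}{n+n_0-1}\ge1.
\]
Thus $U_{n+1}=1$ almost surely, and by induction all later increments equal one. Then $W_n/n\to1$, and $|\theta_n|\to2$ by \eqref{eq:qtheta}.

If $n_0=1$ and $z_0=0$, then $b=0$ and the induction starts at $n=1$. Indeed, $U_2=\dots=U_n=1$ implies $\theta_n\operatorname{sgn}z_n\ge2\max(n-1,1)/n\ge1$.
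\end{proof}

\section{Discussion}

The results of \cite{CCGGR} concern a fixed parameter or a pair of parameters, and none of them is contradicted here. What we have found is a limit on their use. Under the relaxed conditions and with gain $1/(n+1)$, an ODE theorem for the unmodified algorithm cannot cover all updates of order $\log V$. Theorem~\ref{th:queue} shows that better regularity of the Poisson solution in $\theta$ would not help. It also shows that a test which only confines $\theta_n$ to a large compact set may never be triggered. In general, a test on the increments as in \cite{AMP}, or some other control of the state, is needed.

Several questions remain open. We have not decided the boundary case $c(H)=c_*$ in Theorem~\ref{th:linear}. When the joint spectral radius equals one, that theorem allows every finite value of $c(H)$, but it does not identify the largest admissible growth. It would also be useful to have a formula like \eqref{eq:cstar} for nonlinear kernels. By Theorem~\ref{th:queue}, such a formula must use growth rates under feedback, since deterministic products of kernels do not detect the instability.

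\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Condition on $\F_n$, with $\theta_n\in D$. Let $0\le f\le w$, where $f$ may depend on $\theta_n$. For $0\le j\le\ell$ put
\[
f_j=P_{\theta_n}^{*(\ell-j)}f,\qquad e_j=\E[f_j(X_{n+j})\one_{S_{n,n+j}(\delta)}\mid\F_n].
\]
Then $0\le f_j\le\Gamma^{\ell-j}w$. On $S_{n,n+j}(\delta)$, with $j<\ell$, Assumption~\ref{as:lip} gives
\[
P_{\theta_{n+j}}^*f_{j+1}\le f_j+L\ell\delta\,\Gamma^{\ell-j-1}w.
\]
The events $S_{n,n+j}(\delta)$ decrease in $j$, and $\E[w_{n+j}\one_{S_{n,n+j}(\delta)}\mid\F_n]\le\Gamma^jw_n$. Since $f_{j+1}\ge0$, it follows that $e_{j+1}\le e_j+L\ell\delta\Gamma^\ell w_n$. Summing over $j$,
\begin{equation}\label{eq:freeze}
\E[f(X_{n+\ell})\one_{S_{n,n+\ell}(\delta)}\mid\F_n]\le P_{\theta_n}^{*\ell}f(X_n)+L\ell^2\Gamma^\ell\delta\,w_n.
\end{equation}
Property (P2) follows from \eqref{eq:erg} and \eqref{eq:freeze}, by choosing first $\ell$ and then $\delta$.

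For (P1), take $f=w$ and $\ell=r$, and choose $\delta_0$ with $\bar\gamma:=\gamma_r+Lr^2\Gamma^r\delta_0<1$. The right side of \eqref{eq:freeze} is then at most $\bar\gamma w_n+K_r+1$. Iterate this over blocks of length $r$, and use $P_\theta^*w\le\Gamma w$ for the remaining steps. The result is
\[
\E[w_n\one_{S_{m,n}(\delta_0)}\mid\F_m]\le\Gamma^r\Big(\bar\gamma^{\lfloor(n-m)/r\rfloor}w_m+\frac{K_r+1}{1-\bar\gamma}\Big),
\]
which is (P1) with $\alpha_0=\bar\gamma^{1/r}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Fix integers $m$ and $R$, and let $E_n=S_{m,n}(\delta_0)\cap\{w_m\le R\}$ for $n\ge m$. It suffices to work on $E_\infty=\bigcap_nE_n$. By (P1), $\sup_n\E[w_n\one_{E_n}]<\infty$. Put $Y_n=w_n^{1/p}$. Since $\sum_na_n^p\,\E[w_n\one_{E_n}]<\infty$, almost surely on $E_\infty$
\begin{equation}\label{eq:small}
a_nY_n\to0,\qquad\text{and hence}\qquad\theta_{n+1}-\theta_n\to0.
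\end{equation}
Split $\{m,m+1,\dots\}$ into consecutive intervals $I_k$ with $1\le\sum_{n\in I_k}a_n\le2$. A window in \eqref{eq:KC} meets at most $t+2$ of them. So it is enough to bound sums over subintervals $J\subset I_k$ as $k\to\infty$.

\smallskip\noindent
{\it Step 1. A martingale estimate.} Fix $\ell\ge1$. Let $Z_n$ be $\F_{n+\ell}$-measurable with $\sup_n\E|Z_n|^p<\infty$, and put $\bar Z_n=Z_n-\E[Z_n\mid\F_n]$. We claim that
\begin{equation}\label{eq:mart}
M_k:=\max_{J\subset I_k}\Big|\sum_{n\in J}a_n\bar Z_n\Big|\to0\quad\text{almost surely}.
\end{equation}
Along each residue class modulo $\ell$ the $\bar Z_n$ are martingale differences. The inequalities of Doob and Burkholder give
\[
\E M_k^p\le C\,\E\Big(\sum_{n\in I_k}a_n^2\bar Z_n^2\Big)^{p/2}\le C\sum_{n\in I_k}a_n^{\min(p,\,1+p/2)}.
\]
The last step uses subadditivity of $t^{p/2}$ if $p\le2$, and H\"older's inequality with the weights $a_n$ if $p>2$. Thus $\sum_k\E M_k^p<\infty$, which proves \eqref{eq:mart}.

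\smallskip\noindent
{\it Step 2. A bound on weighted sums of $Y_n$.} Choose $\ell$ with $C_0\alpha_0^\ell\le2^{-p}$, and let $Z_n=Y_{n+\ell}\one_{E_{n+\ell}}$. By (P1) and Jensen's inequality, $\E[Z_n\mid\F_n]\le Y_n/2+C_0^{1/p}$. Hence \eqref{eq:mart} gives, almost surely on $E_\infty$,
\[
\sum_{n\in I_k}a_nY_{n+\ell}\le\frac12\sum_{n\in I_k}a_nY_n+2C_0^{1/p}+o(1).
\]
As $a_n\ge a_{n+\ell}$, relation \eqref{eq:small} shows that the left side is at least $\sum_{n\in I_k}a_nY_n-o(1)$. Therefore
\begin{equation}\label{eq:Ybound}
\limsup_k\sum_{n\in I_k}a_nY_n\le C_1:=4C_0^{1/p}.
\end{equation}

\noindent
{\it Step 3. Bounded functions.} Let $f:D\times\mathbf X\to[0,1]$ be measurable and Lipschitz in $\theta$, uniformly in $x$. Write $f_n=f(\theta_n,X_n)$ and $\bar f_n=\mu_{\theta_n}(f(\theta_n,\cdot))$. Given $\eta>0$, take $\ell$ and $\delta$ from (P2), and let $Z_n=f(\theta_n,X_{n+\ell})\one_{S_{n,n+\ell}(\delta)}$. Since $Z_n\le1$, on $\{\theta_n\in D\}$ we have
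\[
\E[Z_n\mid\F_n]\le\bar f_n+\min(1,\eta w_n)\le\bar f_n+\eta^{1/p}Y_n.
\]
By \eqref{eq:small}, $Z_n-f_{n+\ell}\to0$ almost surely on $E_\infty$. Partial sums of $f_{n+\ell}-f_n$ are bounded by $\ell$, so summation by parts gives $|\sum_{n\in J}a_n(f_{n+\ell}-f_n)|\le\ell a_{\min J}$. Together with \eqref{eq:mart} and \eqref{eq:Ybound}, this yields
\[
\limsup_k\max_{J\subset I_k}\sum_{n\in J}a_n(f_n-\bar f_n)\le C_1\eta^{1/p}.
\]
Let $\eta\to0$ along a sequence, and apply the same argument to $1-f$. We conclude that $\max_{J\subset I_k}|\sum_{n\in J}a_n(f_n-\bar f_n)|\to0$ almost surely on $E_\infty$. By an affine change this extends to bounded $f$.

\smallskip\noindent
{\it Step 4. Truncation.} For each integer $M$, Step 3 applies to the coordinates of $H\one_{\{w\le M\}}$. The remainder satisfies
\[
|H|\one_{\{w>M\}}\le K_H\epsilon_Mw^{1/p},\qquad\epsilon_M=\sup_{v>M}g(v)v^{-1/p}.
\]
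By \eqref{eq:Ybound}, its contribution to the centered sums is in the limit at most $K_H\epsilon_M(C_1+2\sup_{\theta\in D}\mu_\theta(w))$. Since $\epsilon_M\to0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
In case (a), $\Psi(t)=1+t$. The sequence $a_n^p$ is monotone and summable, so $na_n^p\to0$. As $g(v)=o(v^{1/p})$, we get $a_ng(1+Kn)\to0$.

In case (b), condition \eqref{eq:crit} with $K=1$ gives the stated condition along $v=\Psi(n)$. Conversely, suppose that $t_j\to\infty$ and $g(\Psi(t_j))/t_j^\kappa\to0$. For $K>0$ put $n_j=\lfloor t_j/K\rfloor$. Then
\[
a_{n_j}g(\Psi(Kn_j))\le(K/t_j)^\kappa g(\Psi(t_j))\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Each $\theta\in D$ has a neighborhood on which some fixed power of the matrix has norm at most $1/2$. Taking a finite subcover and a common multiple of the powers, we find $\ell$ with $\|A_\theta^\ell\|\le1/2$ on $D$. For small $\delta_0$, every $\delta_0$-slow product of length $\ell$ then has norm at most $3/4$. Hence $\lambda(\delta_0)<0$, and (P1) follows by taking conditional expectations in \eqref{eq:path} with $\lambda'<0$.

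In particular $\|A_\theta^j\|$ decays geometrically, uniformly on $D$. We have $\mu_\theta=\mathcal N(0,\Sigma_\theta)$, where $\Sigma_\theta=\sum_{j\ge0}A_\theta^j(A_\theta^j)^\top$ satisfies $I\le\Sigma_\theta\le CI$. Telescoping $A_\theta^j-A_{\theta'}^j$ shows that $\Sigma_\theta$ is Lipschitz. On the convex set $\{I\le\Sigma\le CI\}$, the derivative of the Gaussian density with respect to $\Sigma$ is bounded by $C'e^{-|x|^2/C'}$ for some $C'$. Thus $\mu_\theta$ is bounded and Lipschitz in $\|\cdot\|_w$.

By Pinsker's inequality, $\|\mathcal N(u,\Sigma)-\mathcal N(u',\Sigma)\|_{\rm TV}\le|u-u'|$ whenever $\Sigma\ge I$. Therefore, for $j\ge1$,
\[
\|P_\theta\delta_x-P_{\theta'}\delta_x\|_{\rm TV}\le C|\theta-\theta'|\,w(x),\qquad
\|P_\theta^j\delta_x-\mu_\theta\|_{\rm TV}\le C\|A_\theta^j\|\,w(x).
\]
The second bound is obtained by comparing $P_\theta^j\delta_x$ with $P_\theta^j\delta_y$ and integrating over $y$ with respect to $\mu_\theta$. Also $P_\theta^*w\le\Gamma w$ for some $\Gamma\ge1$. If $0\le f\le1$, all the functions $f_j$ in the proof of Lemma~\ref{lem:freeze} take values in $[0,1]$. The first bound above therefore suffices for \eqref{eq:freeze}, and the second then gives (P2).
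\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:per}]
Choose $\eta>0$ with $\delta+2\eta<\delta'$. Partition $D$ into non-empty sets $D_1,\dots,D_Q$ of diameter at most $\eta$. Let $e_j$ be the standard basis of $\R^Q$, and let $b_j\in\{0,1\}^Q$ have $i$-th entry one exactly when $\operatorname{dist}(D_i,D_j)\le\delta$. For $y\in D_j$ put $\tilde A_y=(b_je_j^\top)\otimes A_y$. If $y_i\in D_{j_i}$, then
\begin{equation}\label{eq:lift}
\tilde A_{y_{m-1}}\cdots\tilde A_{y_0}=\Big(\prod_{i=0}^{m-2}e_{j_{i+1}}^\top b_{j_i}\Big)\,(b_{j_{m-1}}e_{j_0}^\top)\otimes(A_{y_{m-1}}\cdots A_{y_0}).
\end{equation}
For a $\delta$-slow sequence the scalar factor is one, and $\|b_{j_{m-1}}e_{j_0}^\top\|\ge1$. So the bounded set $\{\tilde A_y:y\in D\}$ has joint spectral radius at least $e^{\lambda(\delta)}$.

The Berger--Wang theorem \cite{BW} states that the joint spectral radius of a bounded set of matrices equals $\limsup_m\varrho_m^{1/m}$, where $\varrho_m$ is the supremum of the spectral radii of products of length $m$. Hence some product \eqref{eq:lift} has spectral radius greater than $e^{\lambda'm}$. Its scalar factor must be one. So must $e_{j_0}^\top b_{j_{m-1}}$, which is the spectral radius of $b_{j_{m-1}}e_{j_0}^\top$. It follows that the periodic extension of $(y_0,\dots,y_{m-1})$ is $(\delta+2\eta)$-slow, and that $A_{y_{m-1}}\cdots A_{y_0}$ has spectral radius greater than $e^{\lambda'm}$.

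A small perturbation within $D$ makes the points distinct, keeps the sequence $\delta'$-slow, and preserves the strict bound on the spectral radius. Finally, $m\ge2$ because each $A_y$ has spectral radius less than one.
\end{proof}

\end{document}
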